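\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\bg{\mathbf{g}}
\def\ba{\mathbf{a}}
\def\bz{\mathbf{z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\begin{document}

\begin{flushleft}
{\Large\textbf{A short proof of the scaling law for Hebbian learning time}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A Hebbian neuron that searches $N$ inputs for one of $K$ sparse features learns slowly when $N$ is large. Brito predicted an optimal learning time of order $N^3/(\log K)^2$ for symmetric features and $N^2/\log K$ for asymmetric ones, by approximating the learning rule with a deterministic equation in one variable. We prove both laws, with matching upper and lower bounds, for the $N$-dimensional stochastic rule itself and $K\le N$ orthogonal features. An integration by parts shows that larger weights grow at larger relative rates. Each bound then follows from the mean change of a single function in a single step. The proof does not follow a trajectory or determine which feature is learned.

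\section{Introduction}

The number of samples that a neuron needs grows quickly with the number of its inputs. Brito \cite{brito} quantified this for nonlinear Hebbian learning of sparse features. Balancing the gradient against the cost of renormalizing noisy weights gives an optimal learning rate, and with it the learning times $N^3/(\log K)^2$ and $N^2/\log K$.

That derivation is heuristic. It assumes that the weights travel straight to the closest feature, treats all other features as Gaussian noise, and replaces the random updates by their means. The rigorous analyses that we know of either have a single feature \cite{bagj,ricci}, or follow the competition between features through time and obtain larger bounds \cite{lijordan,ren}.

Here we avoid following the dynamics. If $d$ is the largest overlap with a feature, then $1/d^2$ falls steadily on average unless other features are nearly tied with the leading one. A change of leader only lowers it further. Adding a penalty for ties gives a potential whose mean falls at every step, and this bounds the learning time from above. An exponential moment bounds it from below.

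\section{Results}

\subsection{The learning rule and its inputs}

The input $\bx\in\mathbb R^N$ has independent coordinates. The first $K\le N$ are copies of a source $l$ with mean zero, variance one, a bounded density and finite moments of all orders. The rest are copies of a standard normal variable $Z$. After a rotation, this covers any $K$ orthonormal features. The weights start uniformly on the unit sphere, and each fresh sample updates them by
\begin{equation}
\bw'=\frac{\bw+\eta\bg}{|\bw+\eta\bg|},\qquad \bg=f(u)\,\bx,\qquad u=\bw^T\bx .
\label{eq:rule}
\end{equation}
The rate $\eta\ge0$ may depend on the past. The learning time $T$ is the first time at which $\max_{i\le K}|w_i|\ge d^*$, for a fixed target $d^*$.

Put $k=4$ if $l$ is symmetric and $k=3$ otherwise. We treat both the model simulated in \cite{brito} and the general model expanded there at small overlaps.
\begin{itemize}
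\item[(R)] $f(u)=(u-2)_+$, the source is a standardized Laplace or $\chi^2_{10}$ variable, and $d^*\in(0,1)$ is arbitrary.
\item[(S)] $f$ is $C^3$ with derivatives of polynomial growth, $\kappa_k\,\E f^{(k-1)}(Z)>0$, and $d^*$ is any sufficiently small constant. Here $\kappa_k$ is the $k$-th cumulant of $l$.
\end{itemize}
The inequality in (S) says that the leading term of the gradient is nonzero and points towards the features. If the product is negative, one uses $-f$.

Write $[w]=|w|$ if $k=4$ and $[w]=w_+$ if $k=3$. The overlap is $d=\max_{i\le K}[w_i]$, and an index attaining it is the \emph{leader}. The relative gaps to the leader are
\[
X_i=1-[w_i]/d\quad(i\le K),\qquad X_i=1\quad(i>K).
\]
All our rates satisfy $\eta\le\Lambda/N$ for a fixed $\Lambda\ge1$. The letters $c,C$ denote positive constants that depend only on $l,f,d^*,\Lambda$. Throughout, $K$ is large in terms of all fixed parameters, and estimates are uniform in $N\ge K$.

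\subsection{Initial overlaps}

Gaussian tail bounds (see Methods) show that, with probability $1-o(1)$, the initial weights satisfy
\begin{equation}
\frac{0.9\log K}{N}\le d^2\le\max_{i\le K}w_i^2\le\frac{6\log K}{N},
\qquad \#\{i:X_i\le\tfrac1{10}\}\le K^{0.24}.
\label{eq:init}
\end{equation}
From now on we fix such a starting point.

\subsection{Larger weights grow faster}

Let $s_i=w_i^{k-2}$ for $i\le K$ and $s_i=0$ for $i>K$. Apart from moment bounds, the next lemma is all that we use about the source and the nonlinearity. It is proved by integration by parts in Methods.

\begin{lemma}\label{lem:gain}
If $\max_{i\le K}|w_i|\le d^*$, then $\E g_i=w_im_i$ for numbers $m_i=m_i(\bw)$ with
\begin{equation}
c\,(s_j-s_i)\le m_j-m_i\le C\,(s_j-s_i)\qquad\text{whenever } s_j\ge s_i .
\label{eq:gain}
\end{equation}
Moreover, $\E|g_i-\rho g_j|\ge c$ for all $i\ne j$ and all real $\rho$.
\end{lemma}

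Taking $\rho=0$ shows that $\E|\bg|^2$ has order $N$. If $j$ is the leader, Eq.~\ref{eq:gain} gives
\begin{equation}
m_j-m_i\ge c\,d^{k-2}X_i\qquad\text{for every } i.
\label{eq:lead}
\end{equation}

We set $\bg=0$ whenever $|\bw^T\bg|$ or some $|g_i|$ exceeds $N^{0.02}$. With probability $1-o(1)$ this changes none of the first $N^4$ steps, so it suffices to study the modified rule. Expanding the denominator of Eq.~\ref{eq:rule} gives, for $\Delta_i=w_i'-w_i$ and $\bar m=\sum_iw_i^2m_i$ (see Methods),
\begin{equation}
\begin{gathered}
\E\Delta_i=\eta w_i(m_i-\bar m)-\tfrac12\eta^2w_i\,\E|\bg|^2+O(\eta^2+N^{-10}),\\
\E\Delta_i^2\le C\eta^2,\qquad |\Delta_i|\le C\eta N^{0.04}.
\end{gathered}
\label{eq:step}
\end{equation}
One-step expectations are always conditional on the past. The two main terms are the signal and the normalization cost of \cite{brito}, where balancing them gives an optimal rate of order $d^{k-2}/N$.

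\subsection{A potential that falls at every step}
\label{sec:pot}

Fix a small $\epsilon>0$ and set
\[
n=N/\epsilon,\qquad \eta=d^{k-2}/n,\qquad p=100\log K .
\]
For a ratio $\rho_i=w_i/d$, the scales of the variance and of the drift in one step are
\[
v=(\eta/d)^2,\qquad a=\eta d^{k-2}=nd^2v .
\]
Consider a step before time $T$ at which $nd^2\ge Mp$, where $M$ is a large constant independent of $\epsilon$. Let $j$ be the leader. If $k=4$ we may flip signs so that all weights are nonnegative. Thus $w_j=d$ in both cases.

Since $|\Delta_j|\le d/2$, we have $(w_j')^{-2}-d^{-2}=-2\Delta_j/d^3+O(\Delta_j^2/d^4)$. Also $m_j-\bar m=\sum_iw_i^2(m_j-m_i)$, $d^{-2}\le N$ and $N^{-10}\le\eta^2$. Eqs.~\ref{eq:lead} and \ref{eq:step} therefore give
\begin{equation}
\E(w_j')^{-2}-d^{-2}\le-ca\sum_i\rho_i^2X_i+CNv .
\label{eq:inv}
\end{equation}

In the reduced model of \cite{brito}, every coordinate except $j$ is Gaussian and has $X_i=1$. The right side is then $-c(1-d^2)nv+CNv\le-Nv$ for small $\epsilon$, so $1/d^2$ is already the potential we need.

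In the full model the factor $X_i$ vanishes at a tie. To recover the lost gain we use the penalty
\[
B(X)=\int_X^\infty b(Y)\,dY,\qquad
b(X)=n^{3/4}\sqrt X\,(1-X^2)^p\ \text{ on }[0,1],\qquad b=0\ \text{ elsewhere}.
\]
It is concave near $X=0$, so noise lowers it there. Further out the drift widens the gap, which also lowers it. Taylor's formula gives the following (see Methods).

\begin{lemma}\label{lem:tie}
For $i\le K$, $i\ne j$, let $X_i'=1-[w_i']/w_j'$. Then
\[
\E B(X_i')-B(X_i)\le-ca\,\mathbf 1\{X_i\le\tfrac1{20}\}+Nv/K .
\]
\end{lemma}

Our potential is
\[
\Psi(\bw)=\frac1{d^2}+\sum_{i\le K}B\Big(1-\frac{[w_i]}d\Big).
\]
Every term is nonincreasing in $d$, and the new overlap is at least $w_j'$. Hence $\Psi(\bw')\le(w_j')^{-2}+\sum_{i\le K}B(X_i')$, with $X_j'=0$, whichever feature leads after the step. Each $i\ne j$ contributes at most $-ca\rho_i^2$ to the mean change, through Eq.~\ref{eq:inv} if $X_i>1/20$ and through Lemma~\ref{lem:tie} otherwise. As $\sum_{i\ne j}\rho_i^2=(1-d^2)/d^2$ and $d<d^*$, for small $\epsilon$ we obtain
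\begin{equation}
\E\Psi(\bw')-\Psi(\bw)\le-c(1-d^2)nv+CNv\le-Nv .
\label{eq:drift}
\end{equation}

The penalty costs little at the start. We have $B\le n^{3/4}$ everywhere, and $B\le n^{3/4}/K$ for $X\ge1/10$. By Eq.~\ref{eq:init},
\begin{equation}
\Psi_0\le CN/p+n^{3/4}(K^{0.24}+1)\le CN/p .
\label{eq:psi0}
\end{equation}

\subsection{The scaling law}

Let
\[
T_*=\frac{N^{k-1}}{(\log K)^{k-2}}=
\begin{cases}
N^3/(\log K)^2&\text{for symmetric sources,}\\
N^2/\log K&\text{for asymmetric sources.}
\end{cases}
\]

\begin{theorem}
In settings (R) and (S), the following hold as $K\to\infty$, uniformly in $N\ge K$.
\begin{itemize}
\item[(a)] For every sufficiently small fixed $\epsilon>0$, the rate $\eta_t=\epsilon d_t^{k-2}/N$ gives
\[
\P(T>\epsilon^{-k}T_*)\le C\epsilon+o(1).
\]
\item[(b)] Every choice of rates with $\eta_t\le\Lambda d_t^{k-2}/N$ gives $\P(T<cT_*)=o(1)$. If $N\le K^\Lambda$, and in particular if $K=N$, the same holds for every choice with $\eta_t\le\Lambda/N$.
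\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $\tau$ be the earlier of $T$ and the first time that $nd^2<Mp$. Before $\tau$,
\[
Nv=Nd^{2k-6}/n^2\ge\delta:=Np^{k-3}/n^{k-1}.
\]
By Eq.~\ref{eq:drift}, the process $\Psi_t+\delta t$ stopped at $\tau$ is a nonnegative supermartingale. If $\tau<T$, then $\Psi_\tau\ge n/(Mp)$. Optional stopping and Eq.~\ref{eq:psi0} give
\[
\E\tau\le\Psi_0/\delta\le C\epsilon^{1-k}T_*,\qquad
\P(\tau<T)\le\Psi_0Mp/n\le C\epsilon .
\]
Markov's inequality for $\tau$ finishes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Let $D=A\sqrt{\log K/N}$ and $\lambda=\theta ND$, with constants $A\ge5$ and $\theta\le1$ to be chosen. Stop the process when $\max_{i\le K}|w_i|$ first exceeds $D$. Until then $|m_i-\bar m|\le CD^{k-2}$ by Eq.~\ref{eq:gain}, and $|\lambda\Delta_i|\le1$. Write $r=\lambda\eta$. Eq.~\ref{eq:step} and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give, for $i\le K$,
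\begin{equation}
\E e^{\lambda\Delta_i}\le1+CrD^{k-1}-\tfrac12r\eta w_i\,\E|\bg|^2+Cr^2+CN^{-9}.
\label{eq:exp}
\end{equation}
If $w_i\ge D/2$, the subtracted term is at least $cr^2/\theta$. We fix $\theta$ so small that the right side is then at most
\[
1+CrD^{k-1}-r^2+CN^{-9}\le1+CD^{2k-2}.
\]
If $w_i<D/2$, it is at most $1+CD^{2k-2}+Cr^2$. The same bounds hold for $-w_i$. Therefore
\[
\Phi=\sum_{i\le K}\sum_\pm e^{\lambda(\pm w_i-D/2)}
\qquad\text{satisfies}\qquad
\E\Phi'\le(1+CD^{2k-2})\,\Phi+CKr^2 ,
\]
and $\Phi_0\le2K$ by Eq.~\ref{eq:init}.

Take $t=\lfloor D^{2-2k}\log K\rfloor=\lfloor A^{2-2k}T_*\rfloor$. At every step, $tr^2\le C\log K$ for the first class of rates, and $tr^2\le CN^3\le CK^{3\Lambda}$ for the second. In both cases $\E\Phi_t\le K^C$, with $C$ independent of $A$. If $T\le t$, the process has been stopped, so $\Phi_t\ge e^{\lambda D/2}=K^{\theta A^2/2}$. Thus $\P(T\le t)\le K^{C-\theta A^2/2}$, which tends to zero for a large enough $A$.
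\end{proof}

\section{Discussion}

\subsection{Comparison with the original derivation}

The scaling law, the form of the learning rate and the role of the largest initial overlap are due to \cite{brito}. Our proof does without the remaining steps of that derivation. Lemma~\ref{lem:gain} replaces the Gaussian surrogate for the other features and the cumulant series. The potential replaces the assumption about the path, the passage to mean dynamics and the integral for the learning time. No description of the critical points is needed.

The penalty $B$ serves only to handle competing features. For the reduced model analyzed in \cite{brito}, one deletes $B$ and Lemma~\ref{lem:tie}, and the upper bound is Eq.~\ref{eq:inv} followed by optional stopping. In that model the gradient of \cite{brito} is exactly $\mu(d)=d(m_j-m_i)$ for $i\ne j$. The proof then works for smooth $f$ up to any target $d^*<1$ such that $\mu>0$ on $(0,d^*]$.

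\subsection{Other analyses of online learning}

For a single hidden direction and suitable constant rates, Ben Arous, Gheissari and Jagannath \cite{bagj} proved that the threshold is $N^{k-1}$ up to a factor $(\log N)^2$. Ricci, Bardone and Goldt \cite{ricci} applied this to inputs with one non-Gaussian source. Li and Jordan \cite{lijordan} treat $K=N$ with cubic $f$ and sub-Gaussian tails. Their error bound from a random start becomes small after about $N^4$ samples. In a supervised model, Ren et al.\ \cite{ren} obtain $N^{k-1}$ times a power of $K$. These last two works keep the noise below the initial gap between competitors, which identifies the winner but requires a smaller rate. They also prove accuracy guarantees that we do not seek.

Several of our tools are borrowed. Ratios of weights, in which the normalization cancels, appear in \cite{lijordan}, as does the tangent of the angle to a feature, whose square is $1/d^2-1$. That noise drives stochastic gradients away from saddles is a familiar principle \cite{pemantle,ge}. Hitting-time bounds from drift and exponential moments are classical \cite{hajek}. The integrations by parts come from Stein's method \cite{gr,ah}, and the zero-bias identity has also been used for single-neuron learning in \cite{neuron}. What we add is the potential $\Psi$, which allows the leader to change, and the resulting proof of the law with its logarithmic factor.

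\subsection{Range of validity}

The theorem gives the order of $T$ in probability. It does not give the best constant in the time or in the rate. Like the rate of \cite{brito}, the rate in (a) depends on the true overlap. In setting (R), Lemma~\ref{lem:gain} holds on the whole sphere, so the theorem also holds with $T$ defined by $d\ge d^*$.

We claim no scaling law for $K>N$. The dynamics in \cite{brito} are derived for $K=N$, and only the initial overlap is computed for larger $K$. In fact the law cannot hold for all $K$. Take $K=N^{21}$ random features in setting (R). After whitening, $\bx=\sum_i\ba_il_i$ with $\sum_i\ba_i\ba_i^T=I$, and with high probability all $|\ba_i|^2\le2N/K$. Lemma~\ref{lem:gain}, applied to the unit vector $(\ba_i^T\bw)_{i\le K}$, shows that $\E\bg$ is within $CN^{-10}$ of a multiple of $\bw$. Now repeat the proof of (b) along the $K$ directions $\ba_i/|\ba_i|$. The term $CrD^{k-1}$ drops out of Eq.~\ref{eq:exp}, so we may take $t=N^4$, which is far larger than $T_*$.

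\section{Methods}

By Rosenthal's inequality, every moment of $u$ is bounded uniformly in $N$ and in the unit vector $\bw$. The same follows for $g_i$ and for $\bw^T\bg=uf(u)$.

\subsection{Random initial weights}

Write $\bw=\bz/|\bz|$ with $\bz$ standard normal. With probability $1-o(1)$ we have $N/2\le|\bz|^2\le2N$. The bound $\P(Z^2>y)\le2e^{-y/2}$ and Markov's inequality show that, with probability $1-o(1)$, no $i\le K$ has $z_i^2>3\log K$ and at most $K^{0.24}$ have $z_i^2>1.53\log K$. Since $\P(Z>\sqrt{1.9\log K})\ge K^{-0.96}$, some $i\le K$ has $z_i>\sqrt{1.9\log K}$ with probability $1-o(1)$. As $0.9^2\cdot1.9>1.53$, Eq.~\ref{eq:init} follows.

\subsection{Mean update and noise}

We prove Lemma~\ref{lem:gain}.

\paragraph{Smooth nonlinearities.}
The zero-bias identity \cite{gr} provides a variable $l^*$ with $\E[l\phi(l)]=\E\phi'(l^*)$ for every absolutely continuous $\phi$ for which the expectations exist. It is symmetric if $l$ is, and $Z^*$ is standard normal. Taking powers for $\phi$ shows that $l^*$ has finite moments, with $\E l^*=\kappa_3/2$ and $\E l^{*2}=1+\kappa_4/3$.

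Applying the identity to $x_i$ gives $\E g_i=w_im_i$, where $m_i$ is $\E f'(u)$ with $x_i$ replaced by $x_i^*$. A Gaussian coordinate thus has the same $m_i$ as a feature of weight zero, and it suffices to compare two features $i,j$. Put $y=u-w_ix_i-w_jx_j$. With $y,l,l^*$ independent,
\[
m_j-m_i=H(w_j,w_i)-H(w_i,w_j),\qquad H(\alpha,\beta)=\E f'(y+\alpha l^*+\beta l).
\]
As $d^*\to0$, the variable $y$ tends in law to $Z$ by Lyapunov's theorem, uniformly in $N$ and $\bw$, and its moments stay bounded. Hence, uniformly for $|\alpha|,|\beta|\le d^*$,
\[
\partial_\alpha H-\partial_\beta H\to\tfrac12\kappa_3\,\E f''(Z).
\]
Integrating along the segment from $(w_i,w_j)$ to $(w_j,w_i)$ gives Eq.~\ref{eq:gain} for $k=3$.

For $k=4$, the function $H$ is even in each variable. Since $\E l^*=0$,
\[
\partial_\alpha H=\alpha\,\E\Big[l^{*2}\int_0^1f'''(y+t\alpha l^*+\beta l)\,dt\Big],
\]
and likewise for $\beta$, with $l$ and $l^*$ exchanged. Thus $\partial_{\alpha^2}H-\partial_{\beta^2}H\to\frac16\kappa_4\,\E f'''(Z)$, and we integrate along the corresponding segment in the variables $(\alpha^2,\beta^2)$.

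\paragraph{The rectifier.}
We first check that the neuron fires:
\begin{equation}
\P(u>2.1)\ge c\qquad\text{for every unit vector }\bw .
\label{eq:fire}
\end{equation}
Call a feature large if $|w_i|\ge\gamma$, for a small constant $\gamma$. There are at most $\gamma^{-2}$ large features. Both sources put mass above $2.2$ and below $-2.2$, because the support of the standardized $\chi^2_{10}$ begins at $-\sqrt5$. So with probability at least $c$, every large feature has $w_ix_i\ge2.2w_i^2$. The rest of $u$ is independent of this event. If the rest has variance at most $0.001$, it exceeds $-0.09$ with probability at least $1/2$, and $2.2\cdot0.999-0.09>2.1$. Otherwise it exceeds $2.1$ with probability at least $c$, by Lyapunov's theorem for small $\gamma$. This proves Eq.~\ref{eq:fire}.

Let $\xi$ be an independent standard exponential variable. For a Gamma variable $\Gamma$ of shape $\alpha$ and scale one,
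\begin{equation}
\E[\Gamma\phi(\Gamma)]=\alpha\,\E\phi(\Gamma+\xi),\qquad
\E[(\Gamma-\alpha)\phi(\Gamma)]=\alpha\,\E\phi'(\Gamma+\xi).
\label{eq:gamma}
\end{equation}
The first identity is read off the densities. The second follows from it because $\E\phi(y+\xi)-\phi(y)=\E\phi'(y+\xi)$. For each source we show that $m_i=\psi(s_i)$ for a function with $c\le\psi'\le C$, which gives Eq.~\ref{eq:gain}.

A Laplace feature is $x_i=\sqrt{\xi_i}\,Z_i$, with $\xi_i$ standard exponential. Given all the $\xi_i$, the variable $u$ is normal with variance $V=\sum_{i\le K}w_i^2\xi_i+\sum_{i>K}w_i^2$. Gaussian integration by parts and the first identity in Eq.~\ref{eq:gamma} give
\[
\psi(s)=\E\,q(V+s\xi),\qquad q(y)=\P(\sqrt y\,Z>2).
\]
The derivative $q'$ is bounded, continuous and positive on $(0,\infty)$. Since $\E V=1$ and $\E V^2\le2$, the Paley--Zygmund and Markov inequalities give $\P(1/2\le V\le16)\ge1/16$. Hence $c\le\psi'\le C$ on $[0,1]$.

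A $\chi^2_{10}$ feature is $(\Gamma-5)/\sqrt5$ with $\alpha=5$. The second identity in Eq.~\ref{eq:gamma} gives
\[
\psi(s)=\P(u+s\xi/\sqrt5>2),\qquad
\psi'(s)=\E\big[\xi\,\pi(2-s\xi/\sqrt5)\big]/\sqrt5,
\]
where $\pi$ is the density of $u$. As a convolution of log-concave densities, $\pi$ is log-concave. A log-concave density with mean zero and variance one satisfies $\pi\le1$ and $\pi(0)\ge1/8$ \cite[Lemma 5.5]{lv}. By Eq.~\ref{eq:fire} and Chebyshev's inequality, $\pi\ge c$ at some point beyond $2.1$. Log-concavity then gives $\pi\ge c$ on $[0,2.1]$. Using the event $\xi\le0.2$ for the lower bound, we get $c\le\psi'\le C$ on $[-1,1]$.

\paragraph{The noise.}
In both settings $\P(|f(u)|\ge c_1)\ge c_1$ for some constant $c_1>0$. In (R) this is Eq.~\ref{eq:fire}. In (S) it holds because $u$ is nearly normal and $f$ is continuous and not identically zero. The density of $x_i-\rho x_j$ is bounded uniformly in $\rho$, so $\P(|x_i-\rho x_j|\le c_2)\le c_1/2$ for some $c_2>0$. Hence $|g_i-\rho g_j|\ge c_1c_2$ with probability at least $c_1/2$. \qed

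\subsection{Expansion of one step}

By the moment bounds and a union bound, a sample is discarded with probability smaller than any power of $1/N$. Discarding therefore changes $\E g_i$, $\E\,\bw^T\bg$ and, for $|\rho|\le1$, $\E|g_i-\rho g_j|$ by $O(N^{-10})$.

Write $|\bw+\eta\bg|^2=1+\nu$, with $\nu=2\eta\,\bw^T\bg+\eta^2|\bg|^2$. Since $\eta N\le\Lambda$ and $\E|\bg|^4\le CN^2$, we have $|\nu|\le C\eta N^{0.04}$ and $\E\nu^2\le C\eta^2$. Expanding $(1+\nu)^{-1/2}$ gives
\[
\Delta_i=\eta g_i-\tfrac12w_i\nu+O(\nu^2+\eta|g_i\nu|).
\]
Eq.~\ref{eq:step} follows, because $\E g_i=w_im_i$ and $\E\,\bw^T\bg=\bar m$ before discarding.

\subsection{Mean change of the tie penalty}

We prove Lemma~\ref{lem:tie}. Write $\rho=\rho_i$, $X=X_i$, $\Delta B=B(X_i')-B(X_i)$ and $h=n^{-1/2}$. Recall that $a\ge Mpv$, and note that $ph\le1$. If $\rho<-1$, then $k=3$, the weight stays negative and $\Delta B=0$. So assume $|\rho|\le1$. The normalization cancels in the ratio of two weights:
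\[
\frac{w_i'}{w_j'}=\rho-\zeta,\qquad \zeta=\frac{\eta(\rho g_j-g_i)}{d+\eta g_j}.
\]
Since $n^{-3/2}\le\eta/d\le1/n$, we have
\begin{equation}
|\zeta|\le h,\qquad \E\zeta=\eta\rho(m_j-m_i)+O(v),\qquad \E\zeta^2\le Cv .
\label{eq:zeta}
\end{equation}
If $X\le1/10$, then $X_i'=X+\zeta$, and Eq.~\ref{eq:lead} gives $\E\zeta\ge caX-Cv$. We also use
\[
\frac{b'(X)}{b(X)}=\frac1{2X}-\frac{2pX}{1-X^2}.
\]

\paragraph{Near a tie, $X\le1/p$.}
On $(0,2/p]$, the function $b(Y)$ has order $n^{3/4}\sqrt Y$ and $b'(Y)\ge cn^{3/4}/\sqrt Y$. So $B$ is concave on $(-\infty,2/p]$, and
\[
\Delta B\le-b(X)\,\zeta-cn^{3/4}\zeta_+^2/\sqrt{X+h}.
\]
By Lemma~\ref{lem:gain}, $2\E\zeta_+=\E|\zeta|+\E\zeta\ge c\sqrt v-Cv$, and hence $\E\zeta_+^2\ge cv$. The second term absorbs the error $Cv\,b(X)$ from the first, because $X+h\le2/p$ is small. Thus
\[
\E\Delta B\le-cn^{3/4}\Big(aX^{3/2}+\frac v{\sqrt{X+h}}\Big)\le-ca .
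\]
The last inequality uses the first summand if $X\ge h$. If $X<h$ it uses the second, with $nv\ge a$.

\paragraph{At a moderate gap, $1/p<X\le1/10$.}
Within distance $h$ of $X$ we have $|b'/b|\le Cp$. So $b\le Cb(X)$ and $B''=-b'\le CpXb(X)$ there. Using $pX\ge1$ and taking $M$ large,
\[
\E\Delta B\le-(ca-Cpv)\,Xb(X)\le-\tfrac12ca\,Xb(X)\le0 .
\]
If $X\le1/20$, then $(1-X^2)^p\ge e^{-2pX^2}\ge K^{-1/2}$. In that case $Xb(X)\ge n^{3/4}p^{-3/2}K^{-1/2}\ge1$, as required.

\paragraph{Far behind, $X>1/10$.}
Let $G(\rho)=B(1-[\rho])$. Within distance $h$ of $\rho$, this function is $C^2$ and $|G'|,|G''|\le Cpn^{3/4}e^{-p/100}=Cpn^{3/4}/K$. Since $\rho\,G'(\rho)\ge0$ and $m_j\ge m_i$, the main term of $\E\zeta$ in Eq.~\ref{eq:zeta} can only lower $G$. Therefore $\E\Delta B\le Cvpn^{3/4}/K\le Nv/K$. \qed

\end{document}
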